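\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Binary selection with Brownian mutation:\\ replicator-mutator equation or arbitrary dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

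\begin{document}
\maketitle

\begin{abstract}
We study Brownian particles on the torus in which one particle is replaced by a copy of another at a rate that depends only on the values of a fixed potential at their two positions. Killing resampling, binary tournaments and the Fermi rule are examples. We prove a dichotomy for all such rules, in every dimension. If the net replacement rate is additive, the mean-field equation is the replicator-mutator PDE, which is known to converge to equilibrium. Every other rule can reproduce every $C^1$ vector field on a closed manifold: for each sufficiently small mutation strength, there is a smooth potential for which the mean-field equation has a locally attracting invariant manifold carrying that field, up to a small $C^1$ error and a constant time change. For tournaments and the Fermi rule, this manifold can be placed near any prescribed continuous family of probability measures. As a consequence, propagation of chaos is uniform in time for all potentials and mutation strengths if and only if the rule is additive. The proof combines rapidly oscillating potentials, a multi-well spectral reduction and a construction with scalar feedback.
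\end{abstract}

\bigskip
\textbf{keywords:} Interacting particle systems, replicator-mutator equation, tournament selection, realization of vector fields, propagation of chaos

\bigskip
\textbf{MSC codes:} 35B42, 37D10, 60K35, 65C35, 92D15

\section{Introduction and main result}

Many models of evolution, and many algorithms inspired by them, consist of particles that explore a landscape at random and copy each other according to how well they perform. The long-time theory of these systems is usually developed for the Replicator-Mutator (RM) PDE
\begin{equation}\label{eq:rm}
\partial_t\rho_t=\frac{\sigma^2}{2}\Delta\rho_t-\big(V-\rho_t(V)\big)\rho_t\,,\qquad \rho(V):=\int V\,\d\rho\,,
\end{equation}
where $V$ is the potential to be minimized. Borghi \cite{borghi} recently obtained finite-time Wasserstein estimates for an unweighted particle approximation of \eqref{eq:rm}, based on killing resampling.

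Killing is only one way of deciding who copies whom. A genetic algorithm often keeps the better of two particles, and models of imitation often use a logistic function of the difference of their values. Each of these rules prefers lower values of $V$, and $V$ itself does not react to the population. One may therefore expect that the choice of the rule affects the equilibrium and the speed of convergence, and that \eqref{eq:rm} is otherwise representative. We show that this is false for every rule whose mean-field equation is not of the form \eqref{eq:rm}.

We work in continuous time on the torus $\Td=\RR^d/\mathbb{Z}^d$, so that neither time discretization nor escape to infinity plays a role. A \emph{rule} is a locally bounded Borel function $r:[0,\infty)^2\to[0,\infty)$. The particles evolve according to Algorithm \ref{alg}, and their mean-field equation is
\begin{equation}\label{eq:pde}
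\partial_t\rho_t(x)=\frac{\sigma^2}{2}\Delta\rho_t(x)+\rho_t(x)\int\Phi\big(V(x),V(y)\big)\rho_t(\d y)\,,
\end{equation}
with the antisymmetric net rate $\Phi(v,v'):=r(v',v)-r(v,v')$.

\begin{algorithm}[t]
\caption{Binary selection with Brownian mutation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} rule $r$, bounded Borel potential $V\geq0$, $\sigma>0$, $N\geq1$, $\rho_0\in\mathcal{P}(\Td)$
\STATE Draw $X^1_0,\dots,X^N_0$ independently from $\rho_0$
\STATE Between jumps, $\d X^i_t=\sigma\,\d B^i_t$ with independent Brownian motions $B^i$
\FORALL{ordered pairs $(i,j)$}
\STATE at rate $r\big(V(X^i_t),V(X^j_t)\big)/N$, move particle $i$ to the position of particle $j$
\ENDFOR
\STATE \textbf{Output:} $\rho^N_t=\frac1N\sum_i\delta_{X^i_t}$
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

The behavior of \eqref{eq:pde} is decided by an algebraic property of $\Phi$.

\begin{definition}
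A rule is \emph{additive} if $\Phi(v,v')=f(v')-f(v)$ for some function $f$. It has \emph{infinite rank} if the finite matrices $(\Phi(v_i,v_j))_{i,j}$ can have arbitrarily large rank.
\end{definition}

For an additive rule, \eqref{eq:pde} is the RM equation with potential $f\circ V$. Killing resampling, $r(v,v')=v$, is additive. The binary tournament $r=\one_{v'<v}$ and the Fermi rule $r=(1+e^{\beta(v'-v)})^{-1}$, $\beta>0$, give
\[
\Phi(v,v')=\operatorname{sign}(v'-v)\qquad\text{and}\qquad\Phi(v,v')=\tanh\big(\beta(v'-v)/2\big)\,.
\]
Both have infinite rank. Indeed, for $v_i=iR$ and $R\to\infty$ the matrices tend to $(\operatorname{sign}(j-i))_{i,j}$, whose consecutive row differences are linearly independent.

As in \cite{borghi}, we measure errors in the Wasserstein-1 distance $\W$ with cost $|x-y|\wedge1$. By a closed manifold we mean a compact connected smooth Riemannian manifold of positive dimension without boundary.

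\begin{theorem}\label{t:main}
Let $d\geq1$ and let $r$ be a rule.
\begin{enumerate}[(a)]
\item Suppose that $r$ is additive. For every $\sigma>0$ and every bounded Borel $V\geq0$, all solutions of \eqref{eq:pde} converge exponentially fast to the same steady state, and
\[
\lim_{N\to\infty}\ \sup_{\rho_0}\ \sup_{t\geq0}\ \E\,\W(\rho^N_t,\rho_t)=0\,.
\]
\item Suppose that $r$ is not additive. Let $F$ be a $C^1$ vector field on a closed manifold $M$, and let $\ve>0$. For every sufficiently small $\sigma>0$ there are a potential $V\in C^\infty(\Td)$ with $V\geq0$, a constant $c>0$, a vector field $\tilde F$ with $\|\tilde F-F\|_{C^1}<\ve$, and a $C^1$ embedding $\Gamma:M\to L^2(\Td)$ whose values are probability densities, such that:
\begin{enumerate}[(i)]
\item $\rho_t=\Gamma(z(ct))$ solves \eqref{eq:pde} whenever $\dot z=\tilde F(z)$;
\item every solution starting in some $\W$-neighborhood of $\Gamma(M)$ in $\mathcal P(\Td)$ converges exponentially fast to the set $\Gamma(M)$.
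\end{enumerate}
\end{enumerate}
\end{theorem}

Part (a) is classical, and the new statement is (b). It implies that every non-additive rule produces stable limit cycles and hyperbolic strange attractors for suitable potentials, since these survive $C^1$ perturbations. Part (b) gives no control on the size of $\Gamma(M)$. For the standard comparison rules we can prescribe where the population is.

\begin{theorem}\label{t:track}
Suppose that $r$ has infinite rank, and let $z\mapsto\nu_z$ be a continuous map from $M$ to $(\mathcal P(\Td),\W)$. Then Theorem \ref{t:main}(b) holds with the additional property
\[
\sup_{z\in M}\W\big(\Gamma(z),\nu_z\big)<\ve\,.
\]
\end{theorem}

Take, for instance, $M=\Td$ and $\nu_z=\delta_z$. On a suitable static landscape, the mean-field population of a tournament algorithm then stays concentrated near one point, and this point follows forever a vector field as close as we like to a prescribed one.

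For the particle system we obtain a converse to Theorem \ref{t:main}(a).

\begin{corollary}\label{c:particles}
Suppose that $r$ is not additive. For every sufficiently small $\sigma>0$ there are a smooth $V\geq0$, a nonempty open set $\mathcal O\subset\mathcal P(\Td)$ and constants $c_0,C>0$ such that
\begin{align}
\limsup_{t\to\infty}\E\,\W(\rho^N_t,\rho_t)&\geq c_0\qquad\text{for all $N$ and all $\rho_0\in\mathcal O$,}\label{eq:fail1}\\
\sup_{\rho_0\in\mathcal O}\ \sup_{t\leq C\log N}\E\,\W(\rho^N_t,\rho_t)&\geq c_0\qquad\text{for all large $N$.}\label{eq:fail2}
\end{align}
\end{corollary}

Thus three properties of a rule are equivalent: additivity, convergence of all solutions for all $(V,\sigma)$, and time-uniform propagation of chaos for all $(V,\sigma,\rho_0)$. By \eqref{eq:fail2}, without additivity there is no general error bound of the form $e^{o(t)}N^{-\gamma}$, $\gamma>0$, that is uniform in $\rho_0$.

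Our potentials depend on $\sigma$ and on the target dynamics, and they oscillate on a fine scale. We make no claim about typical or convex potentials.

The mechanism is as follows. On a rapidly oscillating landscape, a particle sees a local distribution of values of $V$. A non-additive rule compares such distributions in an intransitive way, so that \eqref{eq:pde} becomes the RM equation of a zero-sum game. Mutation then removes the zero-sum constraint. In a well with ground state $\psi$, the population has density proportional to $\psi$, while a weak perturbation changes its growth rate by an average against $\psi^2$. Since the two profiles differ, the effective game between wells need not be antisymmetric. For an arbitrary non-additive rule we obtain in this way all payoff matrices of rank one (Section \ref{sec:wells}). Together with tunnelling between the wells, this is enough to reproduce every vector field (Section \ref{sec:finite}).

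\subsection{Related literature}

Time-uniform estimates for selection-mutation particle systems typically rest on the Feynman--Kac representation, see \cite{dmm,dmg,rousset} and, for Wasserstein estimates on the torus, \cite{jm}. Recent works treat hard killing \cite{ccjs} and non-compact state spaces \cite{dmgerber,lyap}. Cloez and Corujo \cite{cc} study Moran models on countable spaces and prove time-uniform bounds when the selection rate is the sum of a death term, a birth term and a symmetric term. In our setting this is additivity, and Corollary \ref{c:particles} shows that no other rule admits a comparable general theorem. The RM equation also arises as a limit of population-based training \cite{bip}, where rank-based selection is discussed and its rigorous analysis is left open.

Non-convergent evolutionary dynamics are well known when other ingredients are present. Hofbauer \cite{hofbauer} found cycles for diploid selection with mutation. Recombination can produce cycles and chaos under constant selection \cite{haplo}, and Wright and Agapie \cite{wa} observed them in genetic algorithms with population-dependent mutation. If one is free to choose the interaction between species, then competition models and matrix games can be arbitrarily complex \cite{smale,kv,afp}. In \eqref{eq:pde} there is no recombination, the mutation is standard Brownian motion, and the interaction rule is given in advance. Only $V$ and $\sigma$ are chosen.

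The closest characterization we know of is due to Schlag \cite{schlag}. For imitation with random payoffs, he showed that the rules that always improve the expected payoff have a net switching rate linear in the payoff difference. That arbitrary patterns of dominance arise from comparing mixtures is the phenomenon of intransitive dice \cite{mm}, and Lemma \ref{l:kernel} uses this idea.

Our notion of universality, and the strategy of building a Schr\"odinger operator with several slow modes and reducing to a center manifold, come from the realization of vector fields in parabolic equations \cite{polacik,dp}. In Section \ref{sec:finite} we use Takens' embedding theorem \cite{takens} and Carleman's linearization, in the form familiar from bilinear control \cite{krener}. The computational power of scalar feedback was studied in \cite{mjs}. Here the feedback must in addition be implemented by nearest-neighbor migration and selection, and the invariant manifold must be attracting.

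\section{Preliminary lemmas}\label{sec:lemmas}

We identify a density with its measure and write $g(\phi)=\int\phi g$. For a bounded kernel $K$ we set
\[
Q_K(g,h)(x)=g(x)\int K(x,y)h(y)\,\d y\,,\qquad K_V(x,y)=\Phi(V(x),V(y))\,.
\]
With $\delta:=\sigma^2/2$, equation \eqref{eq:pde} reads $\partial_t\rho=\delta\Delta\rho+Q_{K_V}(\rho,\rho)$. Solutions are understood in the mild sense. We write $H^s$ for the Sobolev spaces on $\Td$.

\begin{lemma}\label{l:smooth}
For each $\rho_0\in\mathcal P(\Td)$, equation \eqref{eq:pde} has a unique solution $\rho_t=S_t\rho_0$, and it is a probability density for all $t>0$. The map $S_1:(\mathcal P(\Td),\W)\to H^{1/2}$ is continuous.
\end{lemma}
\begin{proof}
The bilinear map $Q_{K_V}$ is bounded on $L^1$, which gives local existence and uniqueness. A solution satisfies a linear heat equation with a bounded zero-order coefficient, so it stays nonnegative. Antisymmetry preserves its mass, so it is global. Comparison with the heat kernel bounds $\rho_t$ in $L^\infty$ for $t\in[1/2,1]$, and Duhamel's formula then bounds $\rho_1$ in $H^1$, uniformly in $\rho_0$. For two solutions and $t\leq1$,
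\[
\|\rho_t-\rho'_t\|_{L^1}\leq Ct^{-1/2}\,\W(\rho_0,\rho_0')+C\int_0^t\|\rho_s-\rho_s'\|_{L^1}\,\d s\,.
\]
Hence $S_1$ is continuous into $L^1$. Its range is precompact in $H^{1/2}$, and the claim follows.
\end{proof}

\subsection{Kernels generated by oscillating potentials}

Given bounded Borel functions $a,p_l,q_l$ on $\Td$ and $\tau>0$, we want to approximate the kernel
\begin{equation}\label{eq:K}
K(x,y)=\delta\Big[a(x)-a(y)+\tau\sum_{l=1}^{n'}\big(p_l(x)q_l(y)-q_l(x)p_l(y)\big)\Big]\,.
\end{equation}

\begin{lemma}\label{l:kernel}
Assume one of the following.
\begin{enumerate}[(I)]
\item The rule is not additive, $n'=1$, $p_1=a$, and $\tau\|q_1\|_\infty\leq\tau_0$, where $\tau_0>0$ depends only on the rule.
\item The rule has infinite rank.
\end{enumerate}
Then, for every sufficiently small $\delta>0$, there are smooth $V_j\geq0$ such that $Q_{K_{V_j}}\to Q_K$ in the norm of bilinear maps $H^{1/2}\times H^{1/2}\to H^{-1/2}$.
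\end{lemma}
\begin{proof}
Extend $\Phi$ bilinearly to signed measures on a finite set $\mathcal S\subset[0,\infty)$, and let $\mathcal Z$ be the space of those with zero mass. We first write $K(x,y)=\Phi(\mu_x,\mu_y)$ with probability measures $\mu_x$ on $\mathcal S$. If $\Phi$ does not vanish on $\mathcal Z\times\mathcal Z$, there are a probability $\mu_*$ with full support and $e\in\mathcal Z$ such that $\Phi(e,\mu_*)=1$, because differences of such probabilities span $\mathcal Z$.

In case (I), there are three values with
\[
\Phi(v_0,v_1)+\Phi(v_1,v_2)+\Phi(v_2,v_0)\neq0\,,
\]
since otherwise the rule is additive with $f=\Phi(0,\cdot)$. For $\mathcal S=\{v_0,v_1,v_2\}$ this says that $\Phi$ is nondegenerate on the plane $\mathcal Z$. Choose $\mu_*,e$ as above and $e'\in\mathcal Z$ with $\Phi(e',\mu_*)=0$ and $\Phi(e,e')=1$. Set
\[
\mu_x=\mu_*+\delta a(x)e+\tau q_1(x)e'\,.
\]

In case (II), choose $\mathcal S$ so that $\Phi$ has rank at least $2n'+6$. Restriction to a hyperplane lowers the rank by at most two. Hence $\mu_*$ and $e$ exist, and the rank is at least $2n'$ on the subspace of $\mathcal Z$ that is $\Phi$-orthogonal to both. In this subspace choose $e_l,e_l'$, $l\leq n'$, with $\Phi(e_l,e'_k)=\one_{l=k}$ and $\Phi(e_l,e_k)=\Phi(e_l',e_k')=0$. Set
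\[
\mu_x=\mu_*+\delta a(x)e+\sqrt{\delta\tau}\sum_l\big(p_l(x)e_l+q_l(x)e_l'\big)\,.
\]
In both cases $\Phi(\mu_x,\mu_y)=K(x,y)$, and $\mu_x$ is a probability if $\tau_0$ and $\delta$ are small.

Now divide $\Td$ into cubes of side $1/j$. Cut each cube into slabs indexed by $v\in\mathcal S$, with volume fractions given by the averages of $\mu_x(\{v\})$ over the cube. Assign the value $v$ to the corresponding slab, and mollify at scale $j^{-2}$ to obtain $V_j$. Then $V_j$ takes values in $\mathcal S$ outside a set of vanishing measure, and $\one_{V_j(x)=v}$ converges weakly-$*$ to $\mu_x(\{v\})$. Therefore $K_{V_j}\to K$ weakly-$*$ in $L^\infty(\Td\times\Td)$. This convergence is uniform on precompact subsets of $L^1(\Td\times\Td)$. By Rellich's theorem, the functions $\phi(x)g(x)h(y)$, with $\phi,g,h$ in the unit ball of $H^{1/2}$, form such a set.
\end{proof}

\subsection{Stability of invariant manifolds}

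From now on $M$, $F$ and $\ve$ are fixed. Choose $\Lambda>0$ such that the time-$t$ flow of every $\tilde F$ with $\|\tilde F-F\|_{C^1}<\ve$ has differential bounded by $e^{\Lambda|t|}$. Set $\theta:=\Lambda+4$.

\begin{definition}\label{d:real}
A $C^1$ vector field $X$ on an open subset of a finite-dimensional affine space \emph{realizes} $F$ if there are a field $\tilde F$ with $\|\tilde F-F\|_{C^1}<\ve$, a $C^1$ embedding $\iota$ of $M$, and a smooth map $\pi$ from a neighborhood of $\iota(M)$ to $M$, such that:
\begin{enumerate}[(i)]
\item $\pi\circ\iota=\mathrm{id}$ and $X\circ\iota=D\iota\,\tilde F$;
\item for some $C>0$ and $\Lambda'\in(\Lambda,\Lambda+1]$, every solution $\hat W$ of the linearized equation along an orbit $\iota(z(t))$ satisfies
\[
\dist\big(\hat W(t),T_{\iota(z(t))}\iota(M)\big)\leq Ce^{-\Lambda't}|\hat W(0)|\,,\qquad t\geq0\,.
\]
\end{enumerate}
\end{definition}

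This property is invariant under smooth changes of coordinates. It implies that $\iota(M)$ is normally hyperbolic and attracting, so the persistence theorem \cite{fenichel71}, \cite[Theorem 4.1]{hps} applies. We use it in the following form.

\begin{lemma}\label{l:persist}
If $X$ realizes $F$, then so does every $C^1$ field $X'$ that is sufficiently $C^1$-close to $X$ on a fixed neighborhood of $\iota(M)$. One can keep the same $\pi$, and the new embedding $\iota'$ tends to $\iota$ in $C^1$ as $X'\to X$. Solutions of $X'$ starting near $\iota'(M)$ satisfy
\[
\dist(W(t),\iota'(M))\leq Ce^{-\Lambda t}\dist(W(0),\iota'(M))\,,
\]
where $C$ and the size of the neighborhood do not depend on $X'$.
\end{lemma}

Here the perturbed manifold is parametrized by inverting $\pi$ on it. The induced field $(D\pi\,X')\circ\iota'$ is then $C^1$-close to $\tilde F$, because $\pi$ is smooth.

\begin{lemma}\label{l:phase}
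Suppose that $X$ realizes $F$. Let $\hat W$ solve the linearized equation along $\iota(z(t))$ with a forcing term bounded by $e^{-(\theta-2)t}$, and let $|\hat W(0)|\leq1$. Then there is a solution $\hat z$ of the linearized equation of $\tilde F$ along $z(t)$ such that $|\hat W-D\iota\,\hat z|\leq Ce^{-\Lambda't}$, with $C$ independent of the orbit and the forcing.
\end{lemma}
\begin{proof}
Since $\theta-2>\Lambda'$, Duhamel's formula shows that $\hat W$ is within $Ce^{-\Lambda't}$ of the tangent space. Thus $v=D\pi\,\hat W$ satisfies $|\hat W-D\iota\,v|\leq Ce^{-\Lambda't}$, and $v$ solves the linearized equation of $\tilde F$ up to an error $O(e^{-\Lambda't})$. As $\Lambda'>\Lambda$, we can integrate this error from $t=\infty$ by variation of constants. This gives an exact solution $\hat z=v+O(e^{-\Lambda't})$.
\end{proof}

The last tool is the global center manifold theorem with asymptotic phase \cite[Section 6.1]{henry}, \cite{chowlu}. Let $L\geq\kappa>0$ be a self-adjoint operator on a Hilbert space, and let $Z^s$ be the associated scale of spaces, with norms $\|w\|_s=\|L^sw\|$.

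\begin{lemma}\label{l:center}
Consider the system
\[
\dot m=f(m,w)\,,\qquad\dot w=-Lw+h(m,w)\,,
\]
where $(f,h):\RR^k\times Z^{1/4}\to\RR^k\times Z^{-1/4}$ is $C^2$ and bounded together with its first two derivatives. There are $b_0,C>0$, depending only on $\kappa$, with the following property. If $b:=\|(f,h)\|_{C^1}\leq b_0$, the system has an invariant $C^1$ graph $w=\Sigma(m)$ with $\|\Sigma\|_{C^1}\leq Cb$. For every solution there is a solution on the graph whose distance from it, at each time $t\geq0$, is at most $Ce^{-\kappa t/2}\|w(0)-\Sigma(m(0))\|_{1/4}$.
\end{lemma}

The constants depend on $L$ only through the bounds $\|e^{-tL}\|\leq e^{-\kappa t}$ and $\|L^{1/2}e^{-tL}\|\leq t^{-1/2}e^{-3\kappa t/4}$. This matters because our operator will vary.

\section{Wells and reduction to a finite system}\label{sec:wells}

We reduce \eqref{eq:pde} to an equation for the masses $m_i$ of $n\geq2$ wells, indexed by $i\in\mathbb Z/n\mathbb Z$. Given positive numbers $k_i,\ell_i,c_i$ and a real $n\times n$ matrix $B$, define
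\begin{equation}\label{eq:R}
R_i(m)=\frac{k_i}{\ell_i}\left[c_i\Big(\frac{m_{i-1}}{k_{i-1}}-\frac{m_i}{k_i}\Big)+c_{i+1}\Big(\frac{m_{i+1}}{k_{i+1}}-\frac{m_i}{k_i}\Big)\right]+m_i(Bm)_i\,.
\end{equation}
The corresponding \emph{ring system} on the open simplex $\{m_i>0,\ \sum_im_i=1\}$ is
\begin{equation}\label{eq:ring}
\dot m=X(m):=R(m)-\Big(\sum_jR_j(m)\Big)m\,.
\end{equation}

\begin{proposition}\label{p:reduce}
Suppose that a ring system realizes $F$, with embedding $\iota$. Assume one of the following.
\begin{enumerate}[(I)]
\item The rule is not additive, and $B_{ij}=\alpha_i\beta_j$ for some real numbers $\alpha_i,\beta_j$.
\item The rule has infinite rank.
\end{enumerate}
Then the conclusion of Theorem \ref{t:main}(b) holds. Moreover, given points $x^0,\dots,x^{n-1}\in\Td$ whose first coordinates are distinct and in cyclic order, we can arrange that
\begin{equation}\label{eq:location}
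\sup_{z\in M}\W\Big(\Gamma(z),\sum_i\iota_i(z)\delta_{x^i}\Big)<\ve\,.
\end{equation}
\end{proposition}

The proof occupies this section. We choose, in this order, the shapes of the wells, a barrier parameter $\eta$, the mutation strength, and the potential.

\subsection{Construction of the wells}

Choose points $s_i$ on the circle such that the strip $D_i=\{s_i<x_1<s_{i+1}\}$ contains $x^i$. Let $\omega(x_1)$ be smooth, equal to $(x_1-s_i)^2$ near each $s_i$, and positive elsewhere. We use a limiting ground state
\[
\psi_0=\Theta\,\omega^2\,,
\]
where $\Theta>0$ is smooth on $\Td$ and $\Theta^2=\vartheta^2c_i$ near $\{x_1=s_i\}$, for some $\vartheta>0$. We claim that, after an arbitrarily small change of the field $X$, we can choose $\Theta$ so that
\begin{equation}\label{eq:shape}
k_i=\int_{D_i}\psi_0\,,\qquad\ell_i=\int_{D_i}\psi_0^2\,,\qquad\text{and, in case (I),}\quad\alpha_i=\frac1{\ell_i}\int_{D_i}|\nabla\psi_0|^2\,,
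\end{equation}
and so that the density $\psi_0\one_{D_i}/k_i$ is within $\ve/4$ of $\delta_{x^i}$.

Note that $X$ does not change if all $k_i$ are multiplied by one positive constant, or if one constant is added to all $\alpha_i$. We may thus take the $k_i$ very small. Scaling the height and width of a fixed bump, we find smooth $g_i\geq0$, supported in a small ball around $x^i$ inside $D_i$, with $\int g_i=k_i$ and $\int g_i^2=\ell_i$.

In case (I), next shift the $\alpha_i$ so that $\alpha_i\ell_i>\int|\nabla g_i|^2$ for all $i$. Multiply $g_i$, in local coordinates, by $1+b_ij^{-1}\sin(jx_1)$. As $j\to\infty$, the first two integrals are unchanged in the limit, while the Dirichlet integral increases by $b_i^2\ell_i/2$. We choose $b_i$ so that it tends to $\alpha_i\ell_i$.

Finally, set $\Theta=\sum_ig_i/\omega^2+\vartheta\Theta_1$, where $\Theta_1>0$ is smooth and $\Theta_1^2=c_i$ near $\{x_1=s_i\}$. For small $\vartheta$, the identities \eqref{eq:shape} hold up to arbitrarily small errors. We redefine the parameters by \eqref{eq:shape}. By Lemma \ref{l:persist}, the new ring system still realizes $F$, with an embedding arbitrarily close to the original one. From now on $\Theta$ is fixed.

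For $\eta\in(0,1)$ define
\[
\psi=\Theta\,(\omega+\eta^2)^2\,,\qquad a=-\frac{\Delta\psi}{\psi}\,,\qquad H=\Delta+a\,.
\]
Since $|\omega'|^2\leq C\omega$, we have $\|a\|_\infty\leq C\eta^{-2}$. We also have
\begin{equation}\label{eq:gs}
H(\psi f)=\psi^{-1}\nabla\cdot(\psi^2\nabla f)\,,\qquad-\langle\psi f,H(\psi f)\rangle=\int\psi^2|\nabla f|^2\,.
\end{equation}

Let $\zeta:\RR\to[0,1]$ be a smooth cutoff equal to $1$ near $0$. Take its support so small that its translates by the $s_i$ are disjoint, and that $\omega=(x_1-s_i)^2$ and $\Theta^2=\vartheta^2c_i$ on them. Define $\tau$ and the smooth step $\chi$ by
\[
\tau=\vartheta^2\Big(\int\frac{\zeta(s)\,\d s}{(s^2+\eta^2)^4}\Big)^{-1}\asymp\eta^7\,,\qquad
\chi(s)=\frac{\tau}{\vartheta^2}\int_{-\infty}^s\frac{\zeta(s')\,\d s'}{(s'^2+\eta^2)^4}\,.
\]
Let $\chi_i$ equal $\chi(x_1-s_i)$ near $s_i$ and $1-\chi(x_1-s_{i+1})$ near $s_{i+1}$, and let it equal $\one_{D_i}$ elsewhere. Set $\varphi_i=\psi\chi_i\geq0$. As $\eta\to0$, we have $\chi_i\to\one_{D_i}$ almost everywhere and $\varphi_i\to\psi_0\one_{D_i}$ in $L^2$.

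\begin{lemma}\label{l:spectrum}
There is $\kappa>0$, independent of $\eta$, such that the spectral projection $P$ of $-H$ on $[0,\kappa)$ has rank $n$ for small $\eta$. The functions $P\varphi_i$ are a basis of its range, and
\begin{gather}
\|H\varphi_i\|_{L^2}+\|\varphi_i-P\varphi_i\|_{L^2}=O(\tau)\,,\label{eq:sp1}\\
-\sum_{i,j}y_iy_j\langle P\varphi_i,HP\varphi_j\rangle=\tau\sum_ic_i(y_i-y_{i-1})^2+O(\tau^2|y|^2)\,,\label{eq:sp2}\\
\langle P\varphi_i,aP\varphi_j\rangle\to\one_{i=j}\int_{D_i}|\nabla\psi_0|^2\,,\qquad\int aP\varphi_j\to0\,.\label{eq:sp3}
\end{gather}
\end{lemma}
\begin{proof}
On $D_i$, the weight $\psi^2$ is comparable, uniformly in $\eta$, to the unimodal function $\varpi(x_1)=(\dist(x_1,\{s_i,s_{i+1}\})+\eta)^8$. If $s''$ lies between $s$ and $s'$, then $\varpi(s)\varpi(s')\leq(\varpi(s)+\varpi(s'))\varpi(s'')$. By Cauchy--Schwarz, on the interval $(s_i,s_{i+1})$,
\[
\iint\varpi(s)\varpi(s')\big(f(s)-f(s')\big)^2\,\d s\,\d s'\leq2\int\varpi\int\varpi|f'|^2\,.
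\]
Poincar\'e inequalities are stable under products and bounded changes of weight. Hence the weight $\psi^2$ satisfies one on each $D_i$, with a constant $1/\kappa$ independent of $\eta$. By \eqref{eq:gs}, the form of $-H$ is nonnegative, and it is at least $\kappa$ on unit vectors orthogonal to all $\psi\one_{D_i}$. The min-max principle gives $\operatorname{rank}P\leq n$.

Near $s_i$ we have $\psi^2\chi_i'=\tau c_i\zeta(x_1-s_i)$, so $H\varphi_i=\tau c_i\zeta'(x_1-s_i)/\psi$ there. The same computation applies near $s_{i+1}$, and $H\varphi_i=0$ elsewhere. Since $\psi$ is bounded below where $\zeta'\neq0$, we get $\|H\varphi_i\|=O(\tau)$. Also $\|\varphi_i-P\varphi_i\|\leq\|H\varphi_i\|/\kappa$. This proves \eqref{eq:sp1}, and it shows that the $P\varphi_i$ are linearly independent for small $\eta$.

By \eqref{eq:gs}, the energy of $\sum_iy_i\varphi_i$ is $\tau\sum_ic_i(y_i-y_{i-1})^2\int\zeta\chi'$, and $\int\zeta\chi'=1+O(\tau)$. By \eqref{eq:sp1}, projecting changes the energy by $O(\tau^2|y|^2)$. This gives \eqref{eq:sp2}. Finally,
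\[
\langle P\varphi_i,aP\varphi_j\rangle=-\int\chi_i\chi_j\,\psi\Delta\psi+O(\tau\eta^{-2})\,,\qquad\int aP\varphi_j=\int PH\varphi_j=O(\tau)\,.
\]
Since $\psi\to\psi_0$ in $C^2$ and $\psi_0$ vanishes on $\partial D_i$, we obtain \eqref{eq:sp3}.
\end{proof}

\subsection{Dynamics of the masses}

\begin{proof}[Proof of Proposition \ref{p:reduce}]
\emph{Step 1: the kernel.} In case (I), take $n'=1$, $p_1=a$ and $q_1=\sum_j\beta_j\one_{D_j}$. In case (II), take one pair $(p_l,q_l)$ for each well. We let $q_l=\sum_jB_{lj}\one_{D_j}$, and we let $p_l$ be bounded, supported in $D_l$, and such that
\[
\int p_l\psi_0=0\,,\qquad\int p_l\psi_0^2=\ell_l\,.
\]
This is possible because $\psi_0$ and $\psi_0^2$ are linearly independent on $D_l$.

For small $\eta$, and then for all sufficiently small $\delta$, Lemma \ref{l:kernel} applies to the kernel \eqref{eq:K}. With $V=V_j$ and the time variable $\delta t$, equation \eqref{eq:pde} for functions of integral one becomes
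\begin{equation}\label{eq:scaled}
\partial_t\rho=H\rho-\rho(a)\rho+\tau\mathcal N(\rho)+\mathcal E_j(\rho)\,.
\end{equation}
Here $\mathcal N$ and $\mathcal E_j$ are the maps, homogeneous of degree one, given by
\[
\mathcal N(g)=\frac{g}{g(1)}\sum_l\big(p_l\,g(q_l)-q_l\,g(p_l)\big)\,,\qquad
\mathcal E_j(g)=\frac{(Q_{K_{V_j}}-Q_K)(g,g)}{\delta\,g(1)}\,.
\]
Until Step 4 we allow $\rho$ to change sign.

\emph{Step 2: coordinates.} Let $e_i=P\varphi_i/\int P\varphi_i$. Then $e_i\to\psi_0\one_{D_i}/k_i$ in $L^2$, and $\langle e_i,e_j\rangle\to\one_{i=j}\ell_i/k_i^2$. Let $L$ be the restriction of $-H$ to the range of $1-P$. For fixed $\eta$, the spaces $Z^{\pm1/4}$ are $(1-P)H^{\pm1/2}$ with equivalent norms. The embeddings $Z^{1/4}\subset Z^0\subset Z^{-1/4}$ have norms bounded independently of $\eta$. We introduce coordinates $(m,w)$ by
\[
\rho=\frac{g}{g(1)}\,,\qquad g=\sum_im_ie_i+\eta^3w\,,\qquad\sum_im_i=1\,,\quad w\in Z^{1/4}\,.
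\]
For $|m|<2$, $\|w\|_{1/4}<2$ and small $\eta$, this is a smooth chart of $\{\rho\in H^{1/2}:\rho(1)=1\}$, with inverse $g=\rho/\int P\rho$.

Omit $\mathcal E_j$ for the moment. By homogeneity, \eqref{eq:scaled} becomes
\begin{equation}\label{eq:g}
\partial_tg=Hg+\tau\mathcal N(g)-\lambda g\,,\qquad\lambda=\int P\big(Hg+\tau\mathcal N(g)\big)\,.
\end{equation}
We compute the coordinates of the projected terms in the basis $(e_i)$ as $\eta\to0$. By \eqref{eq:sp2}, those of $\tau^{-1}PHg$ converge to the migration terms in \eqref{eq:R}. Those of $P\mathcal N(Pg)$ are quadratic polynomials in $m$, and they converge to $m_i(Bm)_i$. Indeed, $e_j(p_l)\to0$ in both cases, so the terms $q_l\,g(p_l)$ disappear. The number $e_j(q_l)$ tends to $\beta_j$ in case (I) and to $B_{lj}$ in case (II). The function $P(p_le_i)$ equals $\alpha_ie_i+o(1)$ in case (I), by \eqref{eq:sp3} and \eqref{eq:shape}, and $\one_{l=i}e_i+o(1)$ in case (II).

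On bounded subsets of $L^2$ where $g(1)\geq1/2$, the map $\mathcal N$ and its first two derivatives are $O(\eta^{-2})$. Therefore $\mathcal N(g)-\mathcal N(Pg)=O(\eta)$ in $C^1$, as a function of $(m,w)$. Projecting \eqref{eq:g} with $P$ and $1-P$, we obtain
\begin{equation}\label{eq:mw}
\dot m=\tau\big(X(m)+o(1)\big)\,,\qquad\dot w=-Lw+O(\tau\eta^{-5})\,,
\end{equation}
where both remainders are measured in $C^1$, the second with values in $Z^{-1/4}$.

For fixed $\eta$ and $\delta$, the contribution of $\mathcal E_j$ to these equations tends to zero in $C^2$ as $j\to\infty$, by Lemma \ref{l:kernel}. We choose $j=j(\eta,\delta)$ so that it is at most $\tau\eta$. Then \eqref{eq:mw} holds for the full equation, uniformly in the admissible $\delta$.

\emph{Step 3: the invariant manifold.} Multiply the right-hand sides of \eqref{eq:mw}, except for $-Lw$, by a fixed smooth cutoff in $|m|^2$ and $\|w\|_{1/4}^2$. We take it supported in the chart and equal to one when $|m|\leq1$ and $\|w\|_{1/4}\leq1$. Since $\tau\eta^{-5}=O(\eta^2)$, Lemma \ref{l:center} gives an invariant graph with $\|\Sigma\|_{C^1}=O(\eta^2)$. The field induced on this graph, divided by $\tau$, converges to $X$ in $C^1$ on the simplex. For small $\eta$ it therefore realizes $F$, with an embedding $\iota'$ close to $\iota$.

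Let $\Gamma(z)$ be the function with coordinates $(\iota'(z),\Sigma(\iota'(z)))$. This is a $C^1$ embedding into $H^{1/2}$, and hence into $L^2$. Property (i) of Theorem \ref{t:main}(b) holds with $c=\delta\tau$.

Combining the estimates of Lemmas \ref{l:persist} and \ref{l:center}, we find $\varrho>0$, independent of small $\eta$, with the following property. Every solution with
\begin{equation}\label{eq:basin}
\dist(m(0),\iota'(M))+\|w(0)\|_{1/4}<\varrho
\end{equation}
stays in the region where the cutoff equals one and $\pi(m)$ is defined. It converges to $\Gamma(M)$ in $H^{1/2}$, exponentially fast and uniformly over \eqref{eq:basin}.

\emph{Step 4: positivity.} For $z\in M$, consider the nonnegative function
\[
g=\sum_i\iota_i'(z)\,\frac{\varphi_i}{\int P\varphi_i}\,.
\]
Its coordinates are $m=\iota'(z)$ and some $w$ with $\|w\|_{1/4}\leq C\eta^{-3}\max_i\|H\varphi_i\|=O(\eta^4)$. Thus \eqref{eq:basin} holds for small $\eta$. The solution $\rho(t;z)$ starting from $g/g(1)$ is nonnegative, by Lemma \ref{l:smooth}.

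For each $t$, the map $z\mapsto\pi(m(t;z))$ is homotopic to the identity of $M$. It has nonzero degree modulo two, so it is onto. Given $z_*\in M$, choose $z_t$ with $\pi(m(t;z_t))=z_*$. The uniform convergence in Step 3 gives $\rho(t;z_t)\to\Gamma(z_*)$ as $t\to\infty$. Hence $\Gamma(z_*)\geq0$.

Property (ii) now follows from Step 3 and the continuity of $S_1$ in Lemma \ref{l:smooth}. Finally, $\Gamma(z)-\sum_i\iota_i(z)\psi_0\one_{D_i}/k_i\to0$ in $L^2$ as $\eta\to0$, uniformly in $z$. This gives \eqref{eq:location}. We fix one sufficiently small $\eta$, and the conclusions hold for all sufficiently small $\delta=\sigma^2/2$.
\end{proof}

\section{Realization by ring systems}\label{sec:finite}

If $B_{ij}=\alpha_i\beta_j$, selection in \eqref{eq:ring} depends on the population only through the scalar $u=\beta\cdot m$. Our main task is to show that this suffices.

\begin{proposition}\label{p:rankone}
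There is a ring system with $B_{ij}=\alpha_i\beta_j$ that realizes $F$.
\end{proposition}

We start from a linear system with nonlinear scalar feedback, and transform it step by step into a ring system.

\subsection{Filters with scalar feedback}

\begin{lemma}\label{l:takens}
For $k=2\dim M+1$, there is a polynomial $h$ such that the system
\begin{equation}\label{eq:xi}
\dot\xi_1=-\theta\xi_1+u\,,\qquad\dot\xi_i=-\theta\xi_i+\xi_{i-1}\quad(2\leq i\leq k)\,,\qquad u=h(\xi)\,,
\end{equation}
realizes $F$.
\end{lemma}
\begin{proof}
Regard vector fields as derivations. By \cite[Theorem 3]{takens}, for a generic smooth field $\tilde F$ and function $f$, the map $(f,\tilde Ff,\dots,\tilde F^{k-1}f)$ embeds $M$ in $\RR^k$. Fix such a $C^\infty$ pair with $\|\tilde F-F\|_{C^1}<\ve$, and set $J_i=(\tilde F+\theta)^{k-i}f$ for $0\leq i\leq k$. The map $J=(J_1,\dots,J_k)$ differs from the previous embedding by a linear isomorphism, and $\tilde FJ_i=-\theta J_i+J_{i-1}$.

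For $\xi$ near $J(M)$, let $J(\pi(\xi))$ be the nearest point of $J(M)$, and let $e=\xi-J(\pi(\xi))$. With the feedback $u=J_0(\pi(\xi))$, system \eqref{eq:xi} reads $\dot\xi=(DJ\,\tilde F)(\pi(\xi))-\theta e+Se$, where $S$ is the shift matrix. The first term is orthogonal to $e$, so
\begin{equation}\label{eq:dist}
\frac{\d}{\d t}\frac{|e|^2}2=e\cdot\dot\xi\leq-(\theta-1)|e|^2\,.
\end{equation}
Thus the distance to $J(M)$ decays at rate $\theta-1$, and linearizing gives Definition \ref{d:real}(ii). By Lemma \ref{l:persist}, we may replace $J_0\circ\pi$ by a polynomial that is $C^1$-close to it near $J(M)$.
\end{proof}

Fix a number $\bar u$ larger than the maximum of $|h|$ on the invariant manifold of Lemma \ref{l:takens}. An \emph{input} is a measurable $u:\RR\to\RR$ with $\sup|u|<\bar u$. A \emph{filter} is a system
\[
\dot W=AW+a_0+u\,(DW+d_0)\,,
\]
where $A$ and $D$ are lower triangular, $A_{ii}\leq-\theta$ and $|D_{ii}|\leq1/\bar u$. By triangularity, solutions of the homogeneous equation $\dot W=(A+uD)W$ decay like $Ce^{-(\theta-2)t}$, uniformly over inputs. Each input therefore determines a unique solution $W[u]$ that is bounded on $\RR$, and this solution depends only on the past of $u$.

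When we say that a filter with feedback $u=h(W)$ realizes $F$, we also require $|h|<\bar u$ on the invariant manifold. The next lemma allows us to replace one filter by another.

\begin{lemma}\label{l:subst}
Suppose that a filter $W$ with smooth feedback $h$ realizes $F$. Let $Z$ be another filter, $T$ a linear map and $h'$ a smooth function such that, for every input,
\begin{equation}\label{eq:io}
W[u]=TZ[u]\,,\qquad h(W[u])=h'(Z[u])\,.
\end{equation}
Then $Z$ with feedback $h'$ realizes $F$.
\end{lemma}
\begin{proof}
For $z\in M$, let $z(t)$ be its orbit under $\tilde F$ and let $u_z(t)=h(\iota(z(t)))$. Then $W[u_z](t)=\iota(z(t))$. Define $\iota'(z)=Z[u_z](0)$. The derivative of $u_z(t)$ in $z$ is $O(e^{\Lambda|t|})$, and $\theta-2>\Lambda$, so $\iota'$ is $C^1$. By \eqref{eq:io}, $\iota'$ maps orbits of $\tilde F$ to orbits of the new system, and $\pi\circ T\circ\iota'=\mathrm{id}$. It remains to check Definition \ref{d:real}(ii).

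Let $\hat Z$ solve the new linearized equation with $|\hat Z(0)|\leq1$, and let $\hat u=Dh'\,\hat Z$. Split $\hat Z=\hat Z^0+\hat Z^1$. Here $\hat Z^0=O(e^{-(\theta-2)t})$ solves the homogeneous filter equation with initial value $\hat Z(0)$, and $\hat Z^1$ is the linear response of the filter to the variation $\hat u\one_{t\geq0}$ of the input. Let $\hat W$ be the linear response of the filter $W$ to the same variation. Differentiating \eqref{eq:io} on bounded time intervals gives
\[
\hat u=Dh\,\hat W+Dh'\,\hat Z^0\,.
\]
Thus $\hat W$ solves the old linearized equation with a forcing $O(e^{-(\theta-2)t})$. Lemma \ref{l:phase} gives a tangent solution $\hat z$ with $\hat u=D(h\circ\iota)\hat z+O(e^{-\Lambda't})$. Consequently, $\hat Z-D\iota'\,\hat z$ solves the homogeneous filter equation with a forcing $O(e^{-\Lambda't})$ and a bounded initial value. It is therefore $O(e^{-\Lambda't})$.
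\end{proof}

A \emph{filter of degree $p$} is a filter with blocks $W^1,\dots,W^p$ satisfying
\begin{equation}\label{eq:graded}
\dot W^j=A_jW^j+uD_jW^{j-1}\,,\qquad W^0=1\,.
\end{equation}
Let $p\geq1$ bound the degree of the polynomial in Lemma \ref{l:takens}. The monomials of degree $j$ in the variables of \eqref{eq:xi} satisfy equations of the form \eqref{eq:graded}. If they are ordered by the sum of the indices of their factors, then $A_j$ is lower triangular with diagonal $-j\theta$. The polynomial $h$ is an affine function of these monomials. By Lemma \ref{l:subst},
\begin{equation}\label{eq:start}
\text{some filter of degree $p$ with affine feedback realizes $F$.}
\end{equation}

\subsection{From filters to a single chain}

A \emph{chain} is a system
\begin{equation}\label{eq:chain}
\dot y_i=\lambda_i(y_{i-1}-y_i)+\alpha_iuy_i\quad(1\leq i\leq k)\,,\qquad y_0=1\,,
\end{equation}
with $\lambda_i\geq\theta$ and $\alpha_i\in\RR$. We write it as $\dot y=A(y-\one)+uDy$, with $D=\operatorname{diag}(\alpha_i)$. If all $|\alpha_i|\leq1/\bar u$, we call the chain \emph{admissible}. It is then a filter, and all entries of $y[u]$ are positive.

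Expanding a chain formally in powers of $D$ gives its \emph{tower}
\begin{equation}\label{eq:tower}
\dot Y^j=AY^j+uDY^{j-1}\,,\qquad Y^0=\one\,.
\end{equation}
The first $p$ levels of a tower form a filter of degree $p$, whether or not the chain is admissible.

\begin{lemma}\label{l:span}
For any filter of degree $p\geq1$, each entry of $W^p[u]$ is a finite linear combination of entries of $Y^p[u]$ for suitable towers. The towers and the coefficients do not depend on $u$.
\end{lemma}
\begin{proof}
Let $\mathcal C_p$ be the space of functionals of $u$ spanned by the entries of $Y^p$ for all towers. In particular, $\mathcal C_0$ consists of the constants. For $\mu\geq\theta$, set $G_\mu f(t)=\int_0^\infty e^{-\mu s}f(t-s)\,\d s$. For $p\geq1$, with $Y_0^p=0$, equation \eqref{eq:tower} says that
\begin{equation}\label{eq:rec}
Y_i^p=\lambda_iG_{\lambda_i}Y_{i-1}^p+\alpha_iG_{\lambda_i}(uY_i^{p-1})\,.
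\end{equation}
Cutting a chain after any node and appending a node with $\lambda=\mu$ and $\alpha=0$ shows that $G_\mu\mathcal C_p\subset\mathcal C_p$.

By \eqref{eq:rec}, it follows that $G_{\lambda_i}(uY_i^{p-1})\in\mathcal C_p$ when $\alpha_i\neq0$. This expression is a polynomial in $\alpha_i$, so by interpolation the same holds when $\alpha_i=0$. The resolvent identity $G_\mu=G_\lambda+(\lambda-\mu)G_\mu G_\lambda$ now gives
\[
G_\mu(u\,\mathcal C_{p-1})\subset\mathcal C_p\qquad\text{for every }\mu\geq\theta\,.
\]
Since $A_p$ is triangular, each entry of $W^p$ is obtained by applying some $G_\mu$ to a linear combination of earlier entries of $W^p$ and of entries of $uW^{p-1}$. The lemma follows by induction on $p$ and on the entry.
\end{proof}

Lemma \ref{l:span} uses many chains in parallel, while a ring has room for only one. We now place them in series, with coefficients so small that each disturbs the later ones only slightly.

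\begin{lemma}\label{l:chain}
Some admissible chain with affine feedback realizes $F$.
\end{lemma}
\begin{proof}
Consider a filter of degree $p\geq1$ and a possibly empty admissible chain $y$, driven by the same input. Suppose that, with a feedback that is affine in all the variables, this system realizes $F$. We show that the same is true for some system of this form with degree $p-1$. Starting from \eqref{eq:start} and descending to degree zero proves the lemma.

By Lemmas \ref{l:subst} and \ref{l:span}, we may remove the block $W^p$ and add instead the first $p$ levels of finitely many towers. The top level $Y^p$ of each tower affects the other variables only through the feedback. We eliminate these top levels one at a time.

Fix one tower. For a small $s>0$, set
\[
y'=\one+sY^1+\dots+s^pY^p\,,
\]
and change the system in two places. First, add $s\,uDY^p$ to the equation for $Y^p$. Second, replace the constant $y_0=1$ in the existing chain by the last entry of $y'$. In the present coordinates, both changes are $O(s)$ in $C^1$ on compact sets. By Lemma \ref{l:persist}, the system still realizes $F$ for small $s$, and $|u|<\bar u$ still holds on the invariant manifold.

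The modified equations give the exact identity
\[
\dot y'=A(y'-\one)+s\,uDy'\,.
\]
Since $s\neq0$, we may use $y'$ as a coordinate in place of $Y^p$, and the feedback stays affine. The variables $(y',y)$ now form a single chain, which is admissible for small $s$. The levels $Y^1,\dots,Y^{p-1}$ keep their equations, and we include them in the blocks $W^1,\dots,W^{p-1}$. After treating each tower in turn, with a new choice of $s$ each time, no variable of degree $p$ is left.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rankone}]
Take the chain of Lemma \ref{l:chain}, with feedback $u=b_0+\sum_{i=1}^kb_iy_i$. Its invariant manifold lies in the open positive orthant. Let $n=k+1$ and $\alpha_0=0$. For small $\gamma>0$ and $1\leq i\leq k$, set
\[
k_0=\ell_0=1\,,\quad c_0=\gamma^{k+1}\,,\qquad k_i=\gamma\,,\quad\ell_i=\gamma^i\,,\quad c_i=\lambda_i\gamma^i\,,
\]
and let $\beta_i=b_i/k_i$ for $0\leq i\leq k$. Use the coordinates $y_i=m_i/(k_im_0)$ on the open simplex. Then $c_i/\ell_i=\lambda_i$ for $i\geq1$, while $c_0/\ell_0$ and all $c_{i+1}/\ell_i$ are $O(\gamma)$. Moreover,
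\[
\beta\cdot m=\frac{b_0+\sum_{i\geq1}b_iy_i}{1+\gamma\sum_{i\geq1}y_i}\,.
\]
In these coordinates, the ring system therefore converges to the chain with its feedback as $\gamma\to0$, in $C^1$ on compact sets. We conclude by Lemma \ref{l:persist}.
\end{proof}

\subsection{Prescribing the masses}

In the preceding construction almost all the mass sits in one well. When $B$ is unrestricted, a more direct construction lets us prescribe the masses.

\begin{proposition}\label{p:full}
Let $J$ be a smooth embedding of $M$ in the open simplex with $n_0$ coordinates. There is a ring system with $n\geq n_0$ that realizes $F$, with an embedding $\iota$ such that
\[
\sup_{z\in M}\big\|\iota(z)-(J(z),0,\dots,0)\big\|_{\ell^1}<\ve\,.
\]
\end{proposition}
\begin{proof}
Choose a smooth $\tilde F$ with $\|\tilde F-F\|_{C^1}<\ve$. For $\xi$ in the simplex near $J(M)$, let $J(\pi(\xi))$ be the nearest point of $J(M)$. As in \eqref{eq:dist}, the field
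\[
X^0(\xi)=(DJ\,\tilde F)(\pi(\xi))-\theta\big(\xi-J(\pi(\xi))\big)
\]
realizes $F$ with embedding $J$.

The functions $\xi\mapsto1/(b\cdot\xi)$, with $b\in(0,\infty)^{n_0}$, span a dense subspace of $C^1$ on the closed simplex. Indeed, their derivatives in $b$ at $b=\one$ are nonzero multiples of all monomials. We may thus approximate each $X_i^0(\xi)/\xi_i$ near $J(M)$ by a finite sum $\sum_jE_{ij}/(b^j\cdot\xi)$. Since $\sum_iX^0_i=0$, Lemma \ref{l:persist} shows that
\begin{equation}\label{eq:slow}
\dot\xi_i=\xi_i\big((Ev)_i-\xi\cdot Ev\big)
\end{equation}
realizes $F$ when $v_j=1/(b^j\cdot\xi)$.

Now treat the $v_j$ as independent variables. For large $\lambda$, couple \eqref{eq:slow} to
\begin{equation}\label{eq:fast}
\dot v_j=\lambda(w_j-v_j^2)-(\xi\cdot Ev)v_j\,,\qquad
\dot w_j=\lambda\big(v_j-(b^j\cdot\xi)w_j\big)-(\xi\cdot Ev)w_j\,.
\end{equation}
The terms multiplied by $\lambda$ vanish at $v_j=1/(b^j\cdot\xi)$, $w_j=v_j^2$. Their Jacobian in $(v_j,w_j)$ has negative trace and determinant one there. By Fenichel's theorem \cite{fenichel79}, for large $\lambda$ there is a locally invariant graph $(v,w)=\Sigma(\xi)$ over a neighborhood of $J(M)$. It converges in $C^1$ to the graph of these equilibria, and it attracts nearby solutions at a rate proportional to $\lambda$.

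By Lemma \ref{l:persist}, the field induced on this graph realizes $F$. For a solution of the full linearized equation, $(\hat v,\hat w)-D\Sigma\,\hat\xi$ decays faster than $e^{-\theta t}$, and it enters the reduced linearized equation as a forcing. By Lemma \ref{l:phase}, the full system \eqref{eq:slow}--\eqref{eq:fast} realizes $F$. Fix such a $\lambda$.

Finally, take a ring with $n_0$ consecutive wells for $\xi$, followed by one pair of adjacent wells for each $j$. For small $\gamma>0$, write their masses as
\[
m_i=\Big(1-\gamma\sum_j(v_j+w_j)\Big)\xi_i\,,\qquad m_{j'}=\gamma v_j\,,\qquad m_{j''}=\gamma w_j\,.
\]
Take all $k_i=\ell_i=1$. Let the coefficient $c_i$ be $\lambda$ inside each pair and $\gamma^2$ on every other link. Define $B$ by
\[
(Bm)_i=\frac1\gamma\sum_jE_{ij}m_{j'}\,,\qquad
(Bm)_{j'}=\lambda\Big(\sum_im_i-\frac{m_{j'}}\gamma\Big)\,,\qquad
(Bm)_{j''}=\lambda\sum_i(1-b_i^j)m_i\,,
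\]
where $i$ runs over the first $n_0$ wells. In the coordinates $(\xi,v,w)$, the ring system is \eqref{eq:slow}--\eqref{eq:fast} up to an error $O(\gamma)$ in $C^1$ on compact sets. It therefore realizes $F$ for small $\gamma$. Each step changed the $\xi$-component of the embedding by an arbitrarily small amount, and the pairs have positive masses of order $\gamma$.
\end{proof}

\section{Proof of the main Theorem and its consequences}

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:track}}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (b) follows from Proposition \ref{p:rankone} and case (I) of Proposition \ref{p:reduce}.

For (a) we recall the classical argument \cite{dmm,dmg}. We may take $f=\Phi(0,\cdot)$, so $U=f\circ V$ is bounded and Borel. Let $P_t=e^{t(\delta\Delta-U)}$. Then $(S_t\mu)(\phi)=\mu(P_t\phi)/\mu(P_t1)$. The kernel of $P_1$ is bounded above and below by positive constants. Birkhoff's contraction theorem gives a steady state $\rho_\infty$ with
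\begin{equation}\label{eq:forget}
\sup_\mu\W(S_t\mu,\rho_\infty)\leq Ce^{-t/C}\,.
\end{equation}
For smooth $\phi$ and $t,T\geq0$, the process
\[
\mathcal M_s(\phi)=\exp\Big(-\int_t^{t+s}\rho^N_{s'}(U)\,\d s'\Big)\,\rho^N_{t+s}(P_{T-s}\phi)\,,\qquad0\leq s\leq T\,,
\]
is a martingale. The jump rate of each particle is bounded, and so is $\nabla P_{T-s}\phi$, by Duhamel's formula. Hence $\E|\mathcal M_T(\phi)-\mathcal M_0(\phi)|^2\leq C_{T,\phi}/N$. Since $\mathcal M_s(1)$ is bounded below, taking ratios gives
\[
\E\big|\rho^N_{t+T}(\phi)-(S_T\rho^N_t)(\phi)\big|\leq C_{T,\phi}/\sqrt N\,.
\]
The test functions in the dual formula for $\W$ are, up to constants, uniformly approximated by finitely many smooth functions. Thus $\E\,\W(\rho^N_{t+T},S_T\rho^N_t)\to0$, uniformly in $t$, in $\rho_0$, and in $T$ in bounded intervals. In the same way, independence of the initial particles gives $\sup_{\rho_0}\sup_{t\leq T}\E\,\W(S_t\rho_0^N,S_t\rho_0)\to0$. This handles times up to $T$. For later times, \eqref{eq:forget} bounds the limit superior of the error by $2Ce^{-T/C}$. Let $T\to\infty$.
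\end{proof}

\begin{proof}[Proof of Theorem \ref{t:track}]
Choose a sufficiently fine net of $n_0\geq2\dim M+2$ points $x^i\in\Td$ with distinct first coordinates, listed in cyclic order. Integrating a subordinate partition of unity against $\nu_z$ gives a continuous map from $M$ to the simplex. By Whitney's theorem, we can approximate it by a smooth embedding $J$ into the open simplex such that
\[
\sup_z\W\Big(\sum_iJ_i(z)\delta_{x^i},\nu_z\Big)<\ve\,.
\]
Apply Proposition \ref{p:full}. Give the additional wells locations whose first coordinates lie between those of the last and the first point of the net. Case (II) of Proposition \ref{p:reduce} then gives $\sup_z\W(\Gamma(z),\nu_z)<3\ve$. Since $\ve$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Corollary \ref{c:particles}}

\begin{proof}[Proof of Corollary \ref{c:particles}]
Apply Theorem \ref{t:main}(b) to $M=\mathbb T^2$ and $F(z)=(1,\sin2\pi z_2)$. Let $\mathcal O$ be an open neighborhood of $\Gamma(M)$ as in (ii). For small $\ve$, the first component of $\tilde F$ is positive, and $\tilde F$ has a hyperbolic repelling closed orbit near $\{z_2=0\}$.

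Fix $N$. With probability bounded below, no jump occurs during a unit time interval. The particle system therefore satisfies Doeblin's condition on $(\Td)^N$, and $\E\rho^N_t$ converges as $t\to\infty$. On the other hand, for $\rho_0\in\mathcal O$ the limit set of $\rho_t$ is a nonempty invariant subset of $\Gamma(M)$. It meets both $\Gamma(\{z_1=0\})$ and $\Gamma(\{z_1=1/2\})$, which are at positive distance from each other. Since
\[
\E\,\W(\rho^N_t,\rho_t)\geq\W(\E\rho^N_t,\rho_t)
\]
by convexity, \eqref{eq:fail1} holds with $c_0$ equal to half of that distance.

For \eqref{eq:fail2}, take a point $z'$ at distance $N^{-2}$ from the repelling orbit, and let $z$ be the nearest point of that orbit. The orbit of $z'$ leaves a fixed neighborhood of the closed orbit in time $O(\log N)$. Hence, at some time $t_N\leq C\log N$, the solutions starting from $\Gamma(z)$ and $\Gamma(z')$ are at $\W$-distance at least $c_1$, where $c_1>0$ does not depend on $N$.

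We also have $\|\Gamma(z)-\Gamma(z')\|_{L^1}\leq CN^{-2}$. The two particle systems can therefore be coupled to coincide for all time with probability at least $1-C/N$. By the triangle inequality, their two expected errors at time $t_N$ add up to at least $c_1-C/N$. This proves \eqref{eq:fail2}, after decreasing $c_0$ if necessary.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{afp} G.~P. Andrade, R.~Frongillo and G.~Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.

\bibitem{borghi} G.~Borghi. Convergence of replicator-mutator particle systems via bounded Wasserstein distance. arXiv:2611.24472, 2026.

\bibitem{bip} G.~Borghi, H.~Im and L.~Pareschi. Two-time-scale learning dynamics: a population view of neural network training. arXiv:2603.19808, 2026.

\bibitem{ccjs} P.~Cardaliaguet, M.~Cirant, J.~Jackson and P.~E. Souganidis. Uniform in time weak convergence for a Fleming--Viot particle system with hard killing. arXiv:2609.22561, 2026.

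\bibitem{chowlu} S.-N. Chow and K.~Lu. Invariant manifolds for flows in Banach spaces. \emph{J. Differential Equations} 74, 1988.

\bibitem{cc} B.~Cloez and J.~Corujo. Uniform in time propagation of chaos for a Moran model. \emph{Stochastic Process. Appl.} 154, 2022.

\bibitem{dp} E.~N. Dancer and P.~Pol\'a\v{c}ik. Realization of vector fields and dynamics of spatially homogeneous parabolic equations. \emph{Mem. Amer. Math. Soc.} 140, 1999.

\bibitem{dmgerber} P.~Del Moral and M.~Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.

\bibitem{dmg} P.~Del Moral and A.~Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.

\bibitem{dmm} P.~Del Moral and L.~Miclo. A Moran particle system approximation of Feynman--Kac formulae. \emph{Stochastic Process. Appl.} 86, 2000.

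\bibitem{fenichel71} N.~Fenichel. Persistence and smoothness of invariant manifolds for flows. \emph{Indiana Univ. Math. J.} 21, 1971.

\bibitem{fenichel79} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations} 31, 1979.

\bibitem{henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.

\bibitem{hps} M.~W. Hirsch, C.~C. Pugh and M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Math. 583, Springer, 1977.

\bibitem{hofbauer} J.~Hofbauer. The selection mutation equation. \emph{J. Math. Biol.} 23, 1985.

\bibitem{jm} L.~Journel and P.~Monmarch\'e. Convergence of a particle approximation for the quasi-stationary distribution of a diffusion process: uniform estimates in a compact soft case. \emph{ESAIM Probab. Stat.} 26, 2022.

\bibitem{kv} V.~Kozlov and S.~Vakulenko. On chaos in Lotka--Volterra systems: an analytical approach. \emph{Nonlinearity} 26, 2013.

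\bibitem{krener} A.~J. Krener. Bilinear and nonlinear realizations of input-output maps. \emph{SIAM J. Control} 13, 1975.

\bibitem{mjs} W.~Maass, P.~Joshi and E.~D. Sontag. Computational aspects of feedback in neural circuits. \emph{PLoS Comput. Biol.} 3, 2007.

\bibitem{mm} J.~W. Moon and L.~Moser. Generating oriented graphs by means of team comparisons. \emph{Pacific J. Math.} 21, 1967.

\bibitem{polacik} P.~Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{J. Differential Equations} 119, 1995.

\bibitem{rousset} M.~Rousset. On the control of an interacting particle estimation of Schr\"odinger ground states. \emph{SIAM J. Math. Anal.} 38, 2006.

\bibitem{schlag} K.~H. Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. \emph{J. Econom. Theory} 78, 1998.

\bibitem{smale} S.~Smale. On the differential equations of species in competition. \emph{J. Math. Biol.} 3, 1976.

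\bibitem{takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math. 898, Springer, 1981.

\bibitem{wa} A.~H. Wright and A.~Agapie. Cyclic and chaotic behavior in genetic algorithms. In \emph{Proceedings of GECCO}, 2001.

\bibitem{lyap} \emph{A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models}. Preprint, arXiv:2612.36283, 2026.

\bibitem{haplo} \emph{Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos}. Preprint, arXiv:2612.27555, 2026.

\end{thebibliography}

\end{document}
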